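# On the price of damping the Newton–Lagrange method in the absence of Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a minimizer has no Lagrange multipliers, the Newton–Lagrange method with unit steps may converge to it without ever passing the approximate KKT test. We ask whether step sizes can remove this failure, and at what cost. The steps belong to $(0,1]$ and are common to the primal and dual variables. In one variable, near a multiple zero of the constraint at which no multiplier exists, the best possible steps need a number of iterations of order $1/\varepsilon$ to reach tolerance $\varepsilon$. For polynomial equality-constrained problems, the steps $1/(2k+K)$ with $K$ large need $O(\varepsilon^{-2})$ iterations from almost every point whose Newton path exists and has bounded primal part. No constraint qualification is assumed. For convex constraints with non-negative multipliers along the path, similar steps give the exponent $3/2$. Examples in two variables show that no step-size rule can lower either exponent over its class of problems. In a further example the residual decays no faster than $1/k$, whatever multiplier is used in the test.

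**Keywords:** Newton–Lagrange method; step sizes; sequential optimality conditions; stopping criteria; complexity

**AMS Subject Classification:** 90C30; 90C55; 90C60

## 1. Introduction

Constrained optimization algorithms usually stop when the Karush–Kuhn–Tucker (KKT) equations hold up to a tolerance. This is justified even without constraint qualifications, since every local minimizer is a limit of approximate KKT points [1,4]. A particular algorithm, however, may approach the minimizer and never produce such a point.

Andreani, Martínez, Santos and Svaiter [3] showed that the Newton–Lagrange method does exactly this. If one minimizes $f(x)$ subject to $h(x)=0$ in one variable, and the iterates converge to a zero $x_*$ of multiplicity $\nu\ge2$, the KKT residual tends to $\Gamma_\nu f'(x_*)$, where $1/3\le\Gamma_\nu<(e-2)/(e-1)$. Later, Andreani, Martínez and Santos [2] gave examples in which no choice of dual sequence makes the residual vanish. Known remedies change the Newton system, by means of penalties [3] or stabilization [11]. The growth of multipliers in interior point methods is studied in [13].

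The analysis in [3] concerns unit steps. The residual decays exponentially along the continuous Newton flow, so the failure is a discretization error, and it is natural to try shorter steps along the same directions. *Can step sizes alone make the method stop, and how many iterations does the best choice of steps need?* We have not found this question in the literature. The complexity bounds of [9,18] for line-search sequential quadratic programming (SQP) assume regular constraints, and so exclude the present situation. For unconstrained problems, Cartis, Gould and Toint [8] showed that Newton's method may need almost $\varepsilon^{-2}$ iterations on functions built by interpolation. Our lower bounds concern fixed polynomial problems and hold for every sequence of steps in $(0,1]$.

In Section 2 we define the method and its cost. In Section 3 we find the optimal cost in the setting of [3], with its exact constant when the initial residual has the sign of $f'(x_*)$. In Section 4 we give steps that work for polynomial problems, from almost every point whose Newton path exists and has bounded primal part. The resulting exponent is below $2$, and below $3/2$ in the convex case. In Section 5 we prove that both numbers are sharp, and we extend the negative result of [2] to all step sizes. Section 6 contains the conclusions.

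*Notation:* $\|\cdot\|$ is the Euclidean norm, $\nabla h=(\nabla h_1,\dots,\nabla h_m)$, $h'=\nabla h^{\mathrm T}$ and $(a)_+=\max\{0,a\}$. A subscript $+$ on a variable denotes its value at the next iterate. Positive constants $c$ and $C$ may change from line to line. They may depend on the problem and on the initial point, but not on $k$ or $\varepsilon$.

## 2. Background

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are smooth. For $z=(x,\lambda)$ we write

$$r=\nabla f(x)+\nabla h(x)\lambda,\qquad F(z)=(r,h(x)),\qquad H=\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2h_i(x).$$

The approximate KKT test with tolerance $\varepsilon$ is

$$\|r\|\le\varepsilon\quad\text{and}\quad\|h(x)\|\le\varepsilon. \tag{2}$$

**ALGORITHM 1** *Let $z^0$ and $\varepsilon>0$ be given, and set $k\leftarrow0$.*

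*Step 1. (Test) If (2) holds at $z^k$, stop.*

*Step 2. (Newton direction) With all functions evaluated at $z^k$, solve*

$$\begin{bmatrix}H&\nabla h\\ h'&0\end{bmatrix}\begin{bmatrix}d^k\\ \delta^k\end{bmatrix}=-\begin{bmatrix}r\\ h\end{bmatrix}. \tag{3}$$

*Step 3. (Damping) Choose $t_k\in(0,1]$, define $z^{k+1}=z^k+t_k(d^k,\delta^k)$, set $k\leftarrow k+1$ and go to Step 1.*

We write $\hat\lambda=\lambda+\delta$ for the multiplier of the SQP subproblem. Asymptotic statements refer to the sequence obtained by omitting Step 1.

Given $z^0$, let $N(\varepsilon)$ be the least $k$ such that (2) holds at $z^k$ for *some* choice of $t_0,\dots,t_{k-1}$. A lower bound on $N(\varepsilon)$ therefore applies to every merit function, filter or non-monotone rule that may be used at Step 3.

Algorithm 1 is Euler's method for the Newton flow $\dot z=-F'(z)^{-1}F(z)$ [6,10,17]. Replacing the time $\sigma$ by $s=e^{-\sigma}$, one obtains the *Newton path*

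$$F(z(s))=sF(z^0),\qquad z(1)=z^0. \tag{4}$$

We call $z^0$ *admissible* if (4) has a continuously differentiable solution $z(s)=(x(s),\lambda(s))$ for $s\in(0,1]$, along which $F'$ is nonsingular and $x(s)$ is bounded. The multipliers $\lambda(s)$ may be unbounded. Admissibility takes the place of the assumption, made in [3], that the primal iterates converge. It excludes the unrelated failures caused by reaching a singular Jacobian [7].

We speak of the *convex case* if every $h_i$ is convex and, for each non-affine $h_i$, we have $\lambda_i(s)\ge0$ for all small $s$.

## 3. The optimal step sizes in one variable

Let $n=m=1$, let $f$ and $h$ be of class $C^\infty$, and suppose that $h$ has a zero of multiplicity $\nu\ge2$ at $x_*$, with $g\equiv f'(x_*)\ne0$. Then no multiplier exists at $x_*$. Define $\gamma_*=1-1/\nu$. Without loss of generality, $x_*=0$ and $g>0$.

The primal direction is $d=-h/h'=-x\theta(x)$, where $\theta$ is smooth and $\theta(0)=1/\nu$. The functions

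$$\alpha(x,t)=\frac{h'(x+td)}{h'(x)},\qquad \gamma(x)=\frac{h(x)h''(x)}{h'(x)^2}$$

extend smoothly to $x=0$, with $\alpha(0,t)=(1-t/\nu)^{\nu-1}$ and $\gamma(0)=\gamma_*$. Moreover, $\partial_t\alpha(x,0)=-\gamma(x)$.

By (3), $h'\hat\lambda=-f'-f''d+\gamma\lambda h'$. Since $\lambda h'=r-f'$, a step of size $t$ gives

$$r_+=A(x,t)\,r+B(x,t), \tag{5}$$

where

$$A=\alpha(1-t+t\gamma),\qquad B=f'(x+td)-\alpha(1+t\gamma)f'(x)-\alpha tf''(x)d.$$

At $t=0$ we have $A=1$, $\partial_tA=-1$ and $B=\partial_tB=0$. Hence $A=1-t+O(t^2)$ and $B=t^2b(x,t)$ with $b$ smooth. At $x=0$,

$$A(0,t)=\Big(1-\frac t\nu\Big)^{\nu},\qquad B(0,t)=g\gamma_*\int_0^t\sigma\Big(1-\frac\sigma\nu\Big)^{\nu-2}d\sigma. \tag{6}$$

Thus $b(0,t)>0$ on $[0,1]$ and $b(0,0)=g\gamma_*/2$. For $t=1$, the fixed point $B(0,1)/(1-A(0,1))$ is the limit $\Gamma_\nu g$ of [3]. The essential fact is that $B$ has the same sign for all $t$, so the errors made in different steps cannot cancel.

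Fix $\eta>0$ such that, for $|x|\le\eta$ and $t\in[0,1]$,

$$A\ge1/5,\qquad b\ge c,\qquad 1/(2\nu)\le\theta\le2/3.$$

**THEOREM 3.1** *Let $0<|x_0-x_*|\le\eta$ and let $\lambda_0$ be arbitrary. Then $c/\varepsilon\le N(\varepsilon)\le C/\varepsilon$ for all small $\varepsilon$. If $r_0f'(x_*)\ge0$, then*

$$\lim_{\varepsilon\to0}\varepsilon N(\varepsilon)=2\Big(1-\frac1\nu\Big)|f'(x_*)|,$$

*and this limit is attained by the steps $t_k=2/(k+2)$.*

*Proof* Write $A_j=A(x_j,t_j)$, $b_j=b(x_j,t_j)$ and $\Pi_k=\prod_{j<k}A_j$. By (5),

$$r_k=\Pi_kr_0+S_k,\qquad S_k=\sum_{j<k}t_j^2b_j\,\Pi_k/\Pi_{j+1}. \tag{7}$$

The function $A(x,t)/(1-t\theta(x))^\nu$ is smooth and positive, and it equals $1$ when $x=0$ or $t=0$. Its logarithm is therefore $O(|x|t)$. Also $|x_j|-|x_{j+1}|\ge t_j|x_j|/(2\nu)$, so $\sum_jt_j|x_j|\le2\nu|x_0|$. Consequently, with constants independent of the steps,

$$c|h(x_k)|\le\Pi_k\le C|h(x_k)|. \tag{8}$$

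Take first $t_k=2/(k+2)$. Then $\log A_k=-2/(k+2)+O(k^{-2})$, so $k^2\Pi_k$ has a positive limit $\pi$. By (8), $h(x_k)=O(k^{-2})$ and $x_k\to0$. Thus $t_j^2b_j/\Pi_{j+1}\to2g\gamma_*/\pi$, and (7) gives $kr_k\to2g\gamma_*$. This proves the upper bounds.

Now let the steps be arbitrary, and assume that (2) holds at iteration $k$. By (7) and (8), $S_k\le M\varepsilon$, where $M$ is independent of the steps and $M=1$ if $r_0\ge0$.

Fix $T>0$. In what follows, $o(1)$ refers to $\varepsilon\to0$ and is uniform in the steps. We have $x_k=o(1)$ and $|x_{j+1}|\ge3^{-t_j}|x_j|$. So, for small $\varepsilon$, there is a largest $l$ such that $\sum_{j=l}^{k-1}t_j\ge T$, and this sum is at most $T+1$.

For $l\le j<k$ we have $x_j=o(1)$, and $\Pi_k/\Pi_{j+1}$ is bounded below by a positive constant that depends on $T$. Then $S_k\le M\varepsilon$ forces $t_j=o(1)$. Putting $T_j=\sum_{i=j+1}^{k-1}t_i$, we obtain

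$$b_j=(1+o(1))\,g\gamma_*/2,\qquad \Pi_k/\Pi_{j+1}=(1+o(1))\,e^{-T_j}.$$

By the Cauchy–Schwarz inequality,

$$k\sum_{j=l}^{k-1}t_j^2e^{-T_j}\ge\Big(\sum_{j=l}^{k-1}t_je^{-T_j/2}\Big)^2\ge\Big(\int_0^Te^{-\sigma/2}d\sigma\Big)^2=4(1-e^{-T/2})^2.$$

Therefore $Mk\varepsilon\ge(1-o(1))\,2g\gamma_*(1-e^{-T/2})^2$. Since $T$ is arbitrary, the lower bounds follow. ■

For $f(x)=x$ and $h(x)=x^2$, recursion (5) reads $r_+=(1-t/2)^2r+t^2/4$. For $r>0$, its minimum over $t$ is $r/(1+r)$. Starting from $x_0=1$ and $\lambda_0=0$, every choice of steps thus gives $r_k\ge1/(k+1)$. Unit steps bring $x_k$ below $10^{-8}$ in 27 iterations, but no line search can pass (2) with $\varepsilon=10^{-8}$ in fewer than $10^8-1$.

## 4. Step sizes that guarantee termination

In this section $f$ and $h$ are polynomials. We will show that the iterates can be kept in a thin tube around the Newton path. This requires estimates that are uniform over neighbouring paths.

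The first lemma is a form of Puiseux's theorem with parameters [16]. Expansions of this kind are also the basis of endgames in polynomial continuation [14]. We include a proof of the version that we need.

**LEMMA 4.1** *Assume that $\det F'\not\equiv0$. There is an integer $q\ge1$ such that almost every $w^0\in\mathbb R^{n+m}$ has the following property. On a complex neighbourhood of $(0,w^0)$ there are finitely many branches $Z(\tau,w)$, holomorphic for $\tau\ne0$, such that:*

*(a) for $\tau\neq 0$, their values are distinct and are all the solutions of $F(z)=\tau^qw$, and $F'$ is nonsingular at them;*

*(b) each component of each branch is either identically zero or of the form $\tau^jU(\tau,w)$, with $j\in\mathbb Z$, $U$ holomorphic at $(0,w^0)$ and $U(0,w^0)\ne0$.*

*Proof* The components of $F$ are algebraically independent, so the field $\mathbb R(z)$ is algebraic over $\mathbb R(F)$. Thus the coordinates $z_i$ and $1/\det F'$ satisfy monic equations whose coefficients are rational functions of $F$. Let the polynomial $D$ be a common denominator of these coefficients.

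Where $D(F(z))\ne0$, the equations show that $F'(z)$ is nonsingular. They also show that $\|z\|\le C/|D(F(z))|$ as long as $F(z)$ is bounded. Hence $F$ is a proper local biholomorphism over the complex set $\{D\ne0\}$, that is, a covering with a finite number $\ell$ of sheets. Put $q=\ell!$.

Let $D_0$ be the homogeneous part of lowest degree $i$ of $D$. A real point at which $D_0\ne0$ is the centre of a complex ball $W$ on which $|D(sw)|\ge c|s|^i$ for all small complex $s$. The fundamental group of the product of a punctured disc and $W$ is cyclic, and the $q$th power of any permutation of the sheets is the identity. Therefore the map $(\tau,w)\mapsto\tau^qw$ has $\ell$ holomorphic lifts $Z$, which gives (a). Since $\|Z\|\le C|\tau|^{-qi}$, each lift has a Laurent series in $\tau$ with finite principal part and coefficients holomorphic on $W$.

Countably many such balls cover the real points at which $D_0\ne0$. Altogether they give countably many scalar Laurent coefficients. Those that are not identically zero vanish on a real set of measure zero, and (b) holds at every $w^0$ outside these sets. ■

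We call such a vector $w^0$ *generic*. A branch that is real at one real pair $(\tau,w)$ with $\tau>0$ is real at all such pairs, because its conjugate is also a continuous family of solutions.

The next lemma is the source of the exponents $2$ and $3/2$.

**LEMMA 4.2** *Let $z^0$ be admissible and let $w^0=F(z^0)$ be generic. Then there are a closed ball $W\subset\mathbb R^{n+m}$ centred at $w^0$, a smooth map $Z=(X,\Lambda)$ on $(0,1]\times W$ and a number $p_0\in[1,2)$ with the following properties. We have $Z(s,w^0)=z(s)$ and $F(Z(s,w))=sw$, the matrix $F'(Z)$ is nonsingular, and $X$ extends continuously to $s=0$. If $(d,\delta)$ is the Newton direction at $z=Z(s,w)$, then*

$$\|F(z+t(d,\delta))-(1-t)F(z)\|\le Ct^2s^{1-p_0}\qquad\text{for }0\le t\le s. \tag{9}$$

*In the convex case one may take $p_0<3/2$.*

*Proof* Put $\tau=s^{1/q}$. For small $s$, the Newton path lies on one branch of Lemma 4.1, which we regard as a function of $(s,w)$. Since $x(s)$ is bounded, (b) shows that $X$ is holomorphic in $(\tau,w)$ at $(0,w^0)$.

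After shrinking $W$, we extend $Z$ up to $s=1$ by solving $\partial_sZ=F'(Z)^{-1}w$, using smooth dependence on the data. For $s$ bounded away from zero, (9) follows from compactness. So assume that $s$ is small.

We have $(d,\delta)=-s\partial_sZ$. The operator $s\partial_s=(\tau/q)\partial_\tau$ sends any function holomorphic at $(0,w^0)$ to a function that is $O(\tau)$. In particular, $d=O(\tau)$.

Write $w=(a,b)\in\mathbb R^n\times\mathbb R^m$. Differentiating $h(X)=sb$ gives $h'(X)\partial_bX=sI$. Multiplying $\nabla f(X)+\nabla h(X)\Lambda=sa$ by $(\partial_bX)^{\mathrm T}$, we obtain

$$s\Lambda=(\partial_bX)^{\mathrm T}\big(sa-\nabla f(X)\big).$$

Thus $s\Lambda$ is holomorphic at $(0,w^0)$. Since $s\delta=s\Lambda-s\partial_s(s\Lambda)$, it follows that

$$\lambda=O(1/s),\qquad \delta=\lambda+O(\tau/s). \tag{10}$$

Define $\psi_i(y)=d^{\mathrm T}\nabla^2h_i(y)d$. By Taylor's formula, (3) and (10), the feasibility block of the vector in (9) is $O(t^2)$, and its optimality block is

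$$t^2\sum_{i=1}^m\Big(\delta_i\nabla^2h_i(x)d+\frac{\lambda_i}2\nabla\psi_i(x)\Big)+O(t^2+t^3/s). \tag{11}$$

The remainder is $O(t^2)$ because $t\le s$, and the sum is $O(\tau/s)$. This proves (9) with $p_0=2-1/q$.

Consider now the convex case. Affine constraints do not contribute to (11). For the others, (b) gives $\lambda_i\ge0$ and $|\delta_i|\le C\lambda_i$ near $(0,w^0)$. Since $\nabla^2h_i$ is positive semidefinite, $\|\nabla^2h_i(x)d\|^2\le C\psi_i(x)$.

We also have Glaeser's inequality [12], $\|\nabla\psi_i(x)\|^2\le C\psi_i(x)$. Indeed, $\psi_i\ge0$ everywhere, and for a sufficiently large constant $L$,

$$0\le\psi_i\big(x-\nabla\psi_i(x)/L\big)\le\psi_i(x)-\|\nabla\psi_i(x)\|^2/(2L).$$

By the Cauchy–Schwarz inequality, the norm of the sum in (11) is therefore at most

$$C\sum_i\lambda_i\psi_i(x)^{1/2}\le C\|\lambda\|^{1/2}\Big(\sum_i\lambda_i\psi_i(x)\Big)^{1/2}. \tag{12}$$

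Finally, $h'd=-h$ gives $\lambda^{\mathrm T}h=(\nabla f-r)^{\mathrm T}d=O(\tau)$. By (10) and $h=O(s)$, also $\delta^{\mathrm T}h=O(\tau)$. Hence, by (3),

$$\sum_i\lambda_i\psi_i(x)=d^{\mathrm T}Hd-d^{\mathrm T}\nabla^2f\,d=-r^{\mathrm T}d+\delta^{\mathrm T}h-d^{\mathrm T}\nabla^2f\,d=O(\tau).$$

So (12) is $O((\tau/s)^{1/2})$, and (9) holds with $p_0=3/2-1/(2q)$. ■

**THEOREM 4.3** *Let $f$ and $h$ be polynomials. For almost every admissible $z^0$ there is $p_0\in[1,2)$, with $p_0<3/2$ in the convex case, such that the following holds. For each $p>p_0$ and all sufficiently large $K$, Algorithm 1 with*

$$t_k=\frac1{pk+K}$$

*is well defined, $\{x^k\}$ converges to a feasible point, and $\|F(z^k)\|=O(k^{-1/p})$. In particular, $N(\varepsilon)=O(\varepsilon^{-p})$. The choice $p=2$ is always allowed, and $p=3/2$ is allowed in the convex case.*

*Proof* At an admissible point $F$ is a local diffeomorphism, so $w^0=F(z^0)$ is generic for almost every such point. We use the objects of Lemma 4.2.

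Let $K\ge2p$ and $s_k=\prod_{j<k}(1-t_j)$. The inequalities $1-pt\le(1-t)^p\le1/(1+pt)$ give telescoping products, from which

$$Kt_k/2\le s_k^p\le Kt_k. \tag{13}$$

In particular, $t_k\le s_k$ and $t_k\le1/2$.

Define $e_k=2Ct_k^2s_k^{-p_0}$, with $C$ as in (9), and put $\kappa=p_0/p<1$. By (13),

$$\sum_{k\ge0}e_k\le4CK^{-\kappa}\sum_{k\ge0}(k+K)^{\kappa-2}=O(1/K).$$

Take $K$ so large that this sum is smaller than the radius of $W$. We prove by induction that

$$z^k=Z(s_k,w^k),\qquad \|w^k-w^0\|\le\sum_{j<k}e_j.$$

Suppose that this holds for $k$. For $t\in[0,t_k]$, put

$$\zeta(t)=z^k+t(d^k,\delta^k),\qquad w(t)=\frac{F(\zeta(t))}{(1-t)s_k}.$$

By (9), $\|w(t)-w^k\|\le e_k$, so $w(t)\in W$. The continuous curves $\zeta(t)$ and $Z((1-t)s_k,w(t))$ agree at $t=0$ and have the same image under $F$. The set on which they agree is closed. It is also open, because $F$ is injective near each point of the second curve. Thus they agree at $t_k$, which completes the induction.

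It follows that $\|F(z^k)\|=s_k\|w^k\|=O(k^{-1/p})$. Moreover, $w^k$ converges to some $w^\infty\in W$, and $x^k\to X(0,w^\infty)$, which is feasible. ■

The threshold for $K$ depends on the problem, but it need not be known. Take $p=2$ and $K=4$, and restart from $z^0$ with $K$ doubled whenever (3) is singular or $\|F(z^k)\|>2s_k\|F(z^0)\|$. By the proof above, only finitely many restarts occur, and the total cost is still $O(\varepsilon^{-2})$.

The next result shows that admissible points are available near a large class of minimizers, whether or not multipliers exist.

**PROPOSITION 4.4** *Let $f$ and $h$ be polynomials and let $x^*$ be a strict local minimizer of (1). Assume that there is a non-empty open set $\mathcal U\subset\mathbb R^m$ such that, for each $b\in \mathcal U$ and each neighbourhood $V$ of $x^*$, we have $sb\in h(V)$ for all small $s>0$. (This always holds if $m=1$ and $h\not\equiv0$.) Then there is a non-empty open set of admissible points, from almost all of which the sequence $\{x^k\}$ of Theorem 4.3 converges to $x^*$ when $K$ is large.*

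*Proof* Let $x^*=0$, and let $\mathcal B$ be a closed ball around it in which it is the only minimizer. By the semialgebraic Sard theorem [5], the critical values of $h$ lie in the zero set of a non-zero polynomial. So, for almost every $b\in \mathcal U$, the vector $sb$ is a regular value for all small $s>0$.

For such $b$ and any $a$, let $x_s$ minimize $f(x)-sa^{\mathrm T}x$ on $\mathcal B\cap\{h=sb\}$. The hypothesis gives $\limsup_{s\to0} f(x_s)\le f(0)$, whence $x_s\to0$. For small $s$, the point $x_s$ is interior and regular, so $F(x_s,\lambda_s)=s(a,b)$ for some $\lambda_s$. Thus the image of $F$ is not a null set, and $\det F'\not\equiv0$ by Sard's theorem.

Choose such a pair $w^0=(a,b)$ that is generic. One branch $Z$ of Lemma 4.1 contains $(x_s,\lambda_s)$ for a sequence $s\to0$. This branch is real and, by (b), it satisfies $X(0,w)\equiv0$. For a fixed small $s$, the points $Z(s,w)$ with $w$ near $w^0$ form an open set of admissible points whose Newton paths end at $0$.

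The proof of Theorem 4.3 shows that $\lim x^k$ is the end of the Newton path of a point within $O(1/K)$ of $z^0$. For large $K$, that point belongs to the same open set. ■

## 5. Lower bounds valid for all step sizes

We now construct problems in which, as in Section 3, a component of the residual receives errors of one sign. The following lemma converts this into a lower bound.

**LEMMA 5.1** *Let $C\ge1$, $t_j\in(0,1]$, $R_0>0$ and $G_j>0$. Suppose that, for all $j$,*

$$R_{j+1}\ge(1-Ct_j)_+R_j+t_j^2G_j,\qquad G_{j+1}\le e^{Ct_j}G_j.$$

*Then $R_k\ge cG_k/k$ for all $k\ge1$, where $c>0$ depends only on $C$ and $R_0/G_0$.*

*Proof* All the $R_j$ are positive. If $\sum_{j<k}t_j<1/(2C)$, then $R_k\ge R_0/2$ and $G_k\le2G_0$, and the claim follows.

Otherwise, let $l$ be the largest index such that $\sum_{j=l}^{k-1}t_j\ge1/(2C)$. This sum is at most $2$, and $\prod_{l<j<k}(1-Ct_j)\ge1/2$. Therefore

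$$R_k\ge\frac12\sum_{j=l}^{k-1}t_j^2G_j\ge\frac{e^{-2C}G_k}{2k}\Big(\sum_{j=l}^{k-1}t_j\Big)^2\ge\frac{e^{-2C}}{8C^2}\,\frac{G_k}{k}.\qquad■$$

Let $\nu\ge10$ be even, and consider the problems

$$\text{Minimize }-v\quad\text{subject to }u^2=0,\quad v^\nu-u=0, \tag{14}$$

$$\text{Minimize }-v\quad\text{subject to }uv=0,\quad v^\nu-u=0. \tag{15}$$

In both, the origin is the only feasible point and has no multipliers. The constraint functions of (14) are convex.

Denote by $\lambda$ and $\mu$ the multipliers of the first and second constraints. Put $\xi=\partial h_1/\partial u$, so that $\xi=2u$ in (14) and $\xi=v$ in (15), and define

$$R=\mu-\lambda\xi,\qquad y=\mu v^{\nu-1},\qquad \omega=u/v^\nu.$$

Note that $-R$ is the first component of the KKT residual. We will use the non-empty open set

$$\Omega=\{(u,v,\lambda,\mu): v>0,\ 0<\omega<1,\ \lambda>0,\ R>0,\ y<1/4\}.$$

**THEOREM 5.2** *Every $z^0\in\Omega$ is admissible, and for (14) we are in the convex case. For every $z^0\in\Omega$ and all small $\varepsilon$,*

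$$N(\varepsilon)\ge c\,\varepsilon^{-\left(\frac32-\frac1{2\nu}\right)}\ \text{ for (14)},\qquad N(\varepsilon)\ge c\,\varepsilon^{-\left(2-\frac2{\nu+1}\right)}\ \text{ for (15)}.$$

*Proof* When $u,v>0$, the square matrix $h'$ is nonsingular, and hence so is $F'$. Take a point of $\Omega$, where necessarily $y>0$, and write $d=(-\alpha u,-\beta v)$. The linearized constraints give

$$\alpha=\frac12,\quad\beta=\frac{1-\omega/2}{\nu}\ \text{ in (14)};\qquad \alpha=1-\beta,\quad\beta=\frac1{\nu+\omega}\ \text{ in (15)}.$$

In both cases $1/(2\nu)\le\beta\le1/\nu$, $1-\alpha\ge1/(2\nu)$ and $\xi_+=(1-t(1-\alpha))\xi$.

The first equation of (3) is

$$\xi\hat\lambda=\hat\mu+(1-\alpha)\lambda\xi. \tag{16}$$

Thus $\xi(\hat\lambda-\lambda)=\hat\mu-\alpha\mu+\alpha R$, and

$$R_+=(1-t)R+t^2(1-\alpha)\,\xi(\hat\lambda-\lambda)\ge(1-t)R+t^2(1-\alpha)(\hat\mu-\alpha\mu). \tag{17}$$

Put $\hat y=\hat\mu v^{\nu-1}$. We claim that

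$$\alpha y+\frac1{4\nu}\le\hat y\le y+2\beta. \tag{18}$$

For (14), the second equation of (3) is $\hat y=1/\nu+(\nu-1)\beta y$. The claim follows from $\frac12-\frac1{2\nu}\le(\nu-1)\beta\le1$ and $y<1/4$.

For (15), the second equation of (3), together with (16), gives

$$\hat y=\beta\big[1+(\alpha-\beta)\lambda u+\nu(\nu-1)\beta y\big].$$

Here $0\le\alpha-\beta\le1$, and $0<\lambda u<\omega y$ because $R>0$. Hence $\hat y\le\beta+\beta(\omega+\nu-1)y\le\beta+y$. On the other hand,

$$\nu(\nu-1)\beta^2-\alpha=-\beta^2\omega(2\nu-1+\omega)\ge-2\beta.$$

Therefore $\hat y-\alpha y\ge\beta(1-2y)\ge1/(4\nu)$, and (18) is proved.

Let us check that $\Omega$ is invariant for every $t\in(0,1]$. Clearly $u_+,v_+>0$. By convexity, $h_2(x_+)\ge(1-t)h_2(x)>0$, so $\omega_+<1$. By (16) and (18), $\hat\lambda>0$, so $\lambda_+>0$. Since $\nu-1\ge8$,

$$y_+\le(y+2t\beta)(1-t\beta)^{\nu-1}<\tfrac14(1+8t\beta)(1-t\beta)^8\le\tfrac14.$$

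Finally, (17) and (18) give

$$R_+\ge(1-t)R+t^2G,\qquad G\equiv v^{1-\nu}/(8\nu^2),$$

so $R_+>0$.

Since $G_+\le(1-t/\nu)^{1-\nu}G\le e^tG$, Lemma 5.1 yields $R_k\ge c\,v_k^{1-\nu}/k$. If (2) holds at iteration $k\ge1$, then

$$k\ge c\,v_k^{1-\nu}/\varepsilon.$$

In (14) we have $v_k^\nu=h_2+u_k\le\varepsilon+\sqrt\varepsilon$. In (15) we have $v_k^{\nu+1}=v_kh_2+h_1\le(v_0+1)\varepsilon$. Substituting, we obtain the two bounds.

It remains to prove admissibility. If $t_j\le1/2$ and $\sum t_j\le T$, then $u$ and $v$ decrease and stay bounded away from zero. The inequalities $0<\lambda\xi<\mu<v^{1-\nu}/4$ then confine the iterates to a compact subset of $\{u,v>0\}$, where the Newton field is smooth. As the steps tend to zero, the Euler polygons converge to a solution of the Newton flow on $[0,T]$ that lies in the closure of $\Omega$. Since $T$ is arbitrary, the Newton path exists, its primal part is bounded and its multipliers are non-negative. ■

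Since $\nu$ can be arbitrarily large, Theorems 4.3 and 5.2 determine the worst case. Over polynomial problems, and disregarding null sets of admissible initial points, the supremum of the exponents of $N(\varepsilon)$ is exactly $2$. In the convex case it is exactly $3/2$.

The null sets cannot be ignored in Theorem 4.3. For an integer $M\ge1$, consider

$$\text{Minimize }-v\quad\text{subject to }\zeta^2=0,\quad\zeta u+u^3=0,\quad\zeta^Mv+v^3-u=0.$$

Let $\lambda$ and $\mu$ be the multipliers of the last two constraints. Start with $u=v=0$, $\zeta>0$, $\mu>0$ and $R\equiv\mu-\lambda\zeta>0$. This point is admissible, with $\zeta(s)=\sqrt s\,\zeta_0$ and $u(s)=v(s)=0$.

The iterates satisfy $u=v=0$, $\zeta_+=(1-t/2)\zeta$ and $\hat\mu=\zeta^{-M}+M\mu/2$. The computation leading to (17), with $\alpha=1/2$ and $\xi=\zeta$, gives $R_+\ge(1-t)R+t^2\zeta^{-M}/2$. By Lemma 5.1, $N(\varepsilon)\ge c\,\varepsilon^{-1-M/2}$.

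So far our examples have had $m=n$, so their residuals could be removed by recomputing the multipliers by least squares. The last result shows that this device does not restore linear convergence in general. Consider

$$\text{Minimize }-u-v\quad\text{subject to }u^\nu+v^{2\nu}=0. \tag{19}$$

**THEOREM 5.3** *Let $\nu$ be even and sufficiently large. There is a non-empty open set of initial points from which Algorithm 1, applied to (19) with arbitrary steps, is well defined and satisfies*

$$\min_{\lambda\in\mathbb R}\|\nabla f(x^k)+\lambda\nabla h(x^k)\|\ge c/k\qquad\text{for all }k\ge1,$$

*with $c$ independent of the steps. If $\sum t_k=\infty$, then $x^k$ converges to the minimizer. All this remains true if, at arbitrary iterations, $\lambda^k$ is replaced by the least-squares multiplier before Step 2.*

*Proof* Put

$$y=2\nu\lambda v^{2\nu-1},\qquad \tilde y=\nu\lambda u^{\nu-1},\qquad E=4\nu\log(y/\tilde y).$$

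The quantity $E$ depends only on $(u,v)$. We show that the set defined by

$$u,v>0,\qquad 5/9\le y\le1.01,\qquad 0<E\le1.03 \tag{20}$$

is invariant. It has non-empty interior. On it $H$ is positive definite and $\nabla h\ne0$, so (3) is nonsingular. The constants in the $O$-terms below are absolute.

Write $d=(-\chi u/(\nu-1),\,-\beta v/(2\nu-1))$. The first block of (3) says that

$$\hat\lambda/\lambda=\beta+1/y=\chi+1/\tilde y.$$

Hence

$$\beta-\chi=\frac{aE}{4\nu},\qquad a\equiv\frac{e^{E/(4\nu)}-1}{yE/(4\nu)},$$

and $a\in[0.99,1.81]$ for large $\nu$. The linearized constraint says that a convex combination of $\nu\chi/(\nu-1)$ and $2\nu\beta/(2\nu-1)$ equals $1$. Therefore $\beta,\chi=1+O(1/\nu)$. This gives $u_+,v_+>0$, and also $x^k\to0$ when $\sum t_k=\infty$.

Next,

$$y_+=\big((1-t+t\beta)y+t\big)\Big(1-\frac{t\beta}{2\nu-1}\Big)^{2\nu-1}.$$

On the one hand, $y_+\le1.01(1+t\beta)e^{-t\beta}\le1.01$. On the other hand, $y_+=(y+t)e^{-t}+O(t/\nu)$. Using $e^t-1\le(e-1)t$, we have

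$$\big(\tfrac59+t\big)e^{-t}\ge\tfrac59+te^{-1}\big(1-\tfrac59(e-1)\big)\ge\tfrac59+0.016\,t.$$

So $y_+\ge5/9$ for large $\nu$.

Expanding the logarithms, we find

$$\begin{aligned}E_+&=E+4\nu\Big[(2\nu-1)\log\Big(1-\frac{t\beta}{2\nu-1}\Big)-(\nu-1)\log\Big(1-\frac{t\chi}{\nu-1}\Big)\Big]\\&=(1-at)E+\kappa t^2,\end{aligned}$$

where $\kappa=1+O(1/\nu)$ belongs to $[0.99,1.01]$ for large $\nu$. For fixed $a$, $\kappa$ and $t$, this expression is affine in $E$. Evaluating it at $E=0$ and $E=1.03$ gives

$$E_+\le\max\{1.01t^2,\ 1.03-1.0197t+1.01t^2\}\le1.03,$$

$$E_+\ge\min\{0.99t^2,\ 1.03-1.8643t+0.99t^2\}\ge\min\{0.99t^2,\ 0.15\}\ge t^2/7.$$

Thus (20) is invariant.

Let $\rho=e^{-E/(4\nu)}$. The least-squares multiplier corresponds to $y=(1+\rho)/(1+\rho^2)$, which belongs to $[1,1.01]$ for large $\nu$. Substituting it therefore preserves (20) and does not change $E$.

For $t\le1/2$ we also have $E_+\ge(1-2t)E+0.99t^2$. Hence $E_+\ge(1-2t)_+E+t^2/7$ for all $t\in(0,1]$, and Lemma 5.1 gives $E_k\ge c/k$. The conclusion follows because

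$$\min_{\lambda}\|\nabla f+\lambda\nabla h\|=\frac{1-\rho}{\sqrt{1+\rho^2}}\ge\frac{E}{8\nu}.\qquad■$$

With unit steps the proof gives $E_k\ge1/7$ for all $k\geq1$, which is the phenomenon found in [2]. With $t_k=2/(k+2)$, the inequality $E_+\le(1-0.99t)E+1.01t^2$ gives $E_k=O(1/k)$. So the rate in Theorem 5.3 is exact.

## 6. Conclusions

For polynomial problems, the failure of the Newton–Lagrange method described in [3] can be removed without changing the Newton system. From almost every admissible point, a fixed sequence of sufficiently small harmonic steps leads to the approximate KKT test. The cost is of order $1/\varepsilon$ already in one variable. In two variables its exponent can be arbitrarily close to $3/2$ for convex constraints and to $2$ in general, and these are the worst cases.

The lower bounds hold for every rule that selects a common primal and dual step in $(0,1]$. Improving the merit function is therefore not enough to obtain fast termination on these problems, which supports the recommendation in [3] to use more stable Newton systems.

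Our results do not cover independent primal and dual steps, as allowed in some SQP methods [15], or inequality constraints. When the test may use arbitrary multipliers, Theorems 4.3 and 5.3 give an upper exponent $2$ and an example with exponent $1$. The exact worst case for that test remains open.
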